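# Subclasses of bounded VC-dimension in random function classes

Claude

*Autonomous unpublished manuscript*

Sauer's lemma gives the size of the largest subclass of $\{0,1\}^{[n]}$ of VC-dimension at most $d$. What becomes of it when the cube is replaced by a random class of density $p$? We show that the critical value of $\log(1/p)$ for containing such a subclass of a given size is determined, up to logarithms, by the Turán number of a single bipartite graph. The main step is an entropy argument: for all $n$ and $m$, the logarithm of the number of $n\times m$ binary matrices of VC-dimension at most $d$ equals that Turán number up to a polylogarithmic factor. Sauer's bound turns out to remain asymptotically attained when $p\gg 1/n$. For $p=2^{-n^\beta}$ the largest subclass has size $n^{d(1-\beta)+o(1)}$ if $\beta<1/2$, but only $n^{1-\beta+o(1)}$ if $1-2^{-d}<\beta<1$. For $d=2$ the first law ends exactly at $\beta=1/2$ and the second begins exactly at $\beta=2/3$, beyond which we also find the leading constant.

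**Keywords:** Random binary functions, Vapnik-Chervonenkis dimension, Turán number, entropy

## 1 Introduction

Fix an integer $d\geqslant 2$. A *class* is a set of functions from $[n]=\{1,\dots,n\}$ to $\{0,1\}$. We identify a function with a subset of $[n]$, or with a column of length $n$. A class $F$ *shatters* $\mathbf x\subset[n]$ if every binary function on $\mathbf x$ is the restriction of a member of $F$, and $\mathrm{VC}(F)$ is the largest size of a shattered set. Our starting point is the result of Sauer (1972), Shelah (1972) and Vapnik and Chervonenkis (1971).

**Lemma 1** *The largest subclass of $\{0,1\}^{[n]}$ of VC-dimension at most $d$ has $\sum_{i=0}^d\binom ni$ members.*

Ycart and Ratsaby (2008) compared this bound with the behavior of a random class and found them far apart. As few as $2^{d+1}$ random functions shatter some set of size $d+1$ with probability tending to 1 (*w.h.p.*). Lemma 1, however, is about the best *subclass* of the cube. This suggests a second comparison, in which the random class takes the place of the cube. Put
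$$\mathrm{ex}_d(F)=\max\{|G| : G\subset F,\ \mathrm{VC}(G)\leqslant d\}.$$
How large is $\mathrm{ex}_d(\mathcal F)$ for a random class $\mathcal F$ of density $p$?

Random versions are known for the theorems of Turán and Szemerédi (Conlon and Gowers (2016); Schacht (2016)) and of Sperner (Balogh et al. (2014)). Above a threshold, the answer there is about $p$ times the classical one. We know of no such study of Lemma 1. Here the natural parameter is instead
$$\ell=\log(1/p),$$
where $\log$ always denotes the logarithm in base 2.

The question is tied to the number $N_d(n,m)$ of $n\times m$ binary matrices whose columns form a class of VC-dimension at most $d$. Square matrices were counted by Alon et al. (2011) and Alon et al. (2015). For general $m$, Fox et al. (2024) used the packing lemma of Haussler (1995) to bound the number of such classes with $m$ members by $2^{O(nm^{1-1/d}\log m)}$. As we shall see, this exponent can be too large by a power of $n$. Our main result, Proposition 1, states that for all $n$ and $m$,
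$$z_d(n,m)\leqslant\log N_d(n,m)\leqslant C\,z_d(n,m)\log^3(4nm).$$
Here $z_d$ is the Turán number of the incidence graph between a set of size $d+1$ and its nonempty subsets. Shattering prescribes zeros as well as ones, yet only the ones matter for the count. Proposition 2 deduces that subclasses of size $m$ disappear from $\mathcal F$ when $\ell$ passes $z_d(n,m)/m$, up to logarithms.

Here is how $\mathrm{ex}_d(\mathcal F)$ evolves as the class is thinned out. While $np\to\infty$, it is $(1+o(1))\binom nd$, as for the whole cube. It keeps the order $n^d$ precisely as long as $\ell=O(\log n)$. From there to $\ell=\sqrt n/2$ it is $(n/\ell)^d$, up to logarithms. When $\ell=n^\beta$ with $1-2^{-d}<\beta<1$, it is only $n/\ell$, up to logarithms. For $d=2$ we locate both changes of regime (Table 1).

| $\ell=n^{\beta+o(1)}$ | $\mathrm{ex}_2(\mathcal F)$, *w.h.p.* |
|---|---|
| $0<\beta<1/2$ | $n^{2-2\beta+o(1)}$ |
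| $1/2<\beta<2/3$ | between $n^{1-\beta+\varepsilon(\beta)}$ and $n^{3-4\beta+o(1)}$, with $\varepsilon(\beta)>0$ |
| $2/3<\beta<1$ | $(3+o(1))\,(n/\ell)\log(n/\ell)$ |

**Tab. 1:** The three regimes for $d=2$. The upper bound in the middle row is attained at $\ell=n^{3/5}/10$.

We do not find the exponent throughout the middle range, for $d=2$ or for larger $d$. There our results reduce the question to the evaluation of $z_d$.

Section 2 sets up the events and the models. Section 3 proves the counting and threshold results. Section 4 treats dense and sparse classes, and Section 5 the case $d=2$.

## 2 Probability models and events

The letters $c$ and $C$ denote positive constants, which may change from line to line. They depend only on $d$ unless stated otherwise.

### 2.1 Events of interest

We study the events
$$V_m:=\{F\text{ such that }\mathrm{ex}_d(F)\geqslant m\}.$$
They will be described through the following configuration.

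**Definition 1 (Frame)** *Let $\mathbf x$ be a set of $d+1$ rows of a matrix, and let $j_B$, for $\emptyset\neq B\subset\mathbf x$, be distinct column indices. The set of positions*
$$T=\{(x,j_B):\ \emptyset\neq B\subset\mathbf x,\ x\in B\}$$
*is a* frame *on $\mathbf x$. A binary matrix is* frame-free *if no frame is filled with ones. The largest number of ones in a frame-free $n\times m$ matrix is denoted by $z_d(n,m)$.*

A frame has $t=(d+1)2^d$ positions. The columns of a frame-free matrix have VC-dimension at most $d$, and the matrix stays frame-free when ones are changed to zeros. The *weight* of a row or column is its number of ones.

**Lemma 2** *The function $z_d$ is nondecreasing in both arguments, and $z_d(n,m)\geqslant\max(n,m)$. For $i\leqslant n$ and $j\leqslant m$,*
$$z_d(i,j)\leqslant 2\max(i/n,\,j/m)\,z_d(n,m).\tag{1}$$

**Proof:** The first two claims follow by padding with zeros, and by filling a single row or column. Viewed as a bipartite graph, a frame is connected. So a block-diagonal matrix with frame-free blocks is frame-free. An $n\times m$ matrix has room for $\lfloor\min(n/i,m/j)\rfloor\geqslant\frac12\min(n/i,m/j)$ diagonal blocks of size $i\times j$, which gives (1). □

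### 2.2 Probability models

We use both models of Ycart and Ratsaby (2008).

**Definition 2 (Random class)** *A* random class of density $p=p_n=2^{-\ell}$ *is either a* binomial class*, which contains each function independently with probability $p$, or a* uniform class*, chosen uniformly among the classes with $k=p2^n$ members.*

From now on $\mathcal F$ denotes either one. We need only that, for every fixed class $G$,
$$\mathbb P(G\subset\mathcal F)\leqslant p^{|G|},\qquad \mathbb P(G\cap\mathcal F=\emptyset)\leqslant(1-p)^{|G|}\leqslant e^{-p|G|}.\tag{2}$$
In the uniform model the first bound follows from $(k-i)/(2^n-i)\leqslant p$, and the second is the first applied to the complement of $\mathcal F$. The first-moment method gives
$$\mathbb P(\mathcal F\in V_m)\leqslant N_d(n,m)\,2^{-\ell m}.\tag{3}$$
The next lemma goes in the other direction.

**Lemma 3** *Let $m\leqslant n^d$. Suppose that some frame-free $n\times m$ matrix has all column weights at least $\ell+\log(2nm)$. Then $\mathcal F\in V_m$ w.h.p.*

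**Proof:** Each column, viewed as a set, has at least $2nm/p$ subsets. Divide them into $m$ groups of size at least $n/p$. By (2), with probability at least $1-m^2e^{-n}$ the class $\mathcal F$ meets every group of every column. Each column then contains $m$ members of $\mathcal F$, so we can select distinct members, one inside each column. They form a frame-free matrix. □

## 3 Asymptotics for the threshold

A matrix of small VC-dimension may contain many frames filled with ones. What cannot happen is that the entries of a frame vary freely while the VC-dimension stays at most $d$. This is the content of the next lemma, which by Hall's theorem is a form of the reverse Sauer inequality (see Bollobás and Radcliffe (1995)).

**Lemma 4** *Let $T$ be a frame on $\mathbf x$ in a matrix with at least $2^{d+1}$ columns. However the entries outside $T$ are fixed, the entries in $T$ can be chosen so that the columns shatter $\mathbf x$.*

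**Proof:** Let $j_\emptyset$ be an unused column. We show by induction on $|\mathbf x|$ that the columns $j_B$, $B\subset\mathbf x$, can be made pairwise distinct on $\mathbf x$. The empty set is trivial.

Pick $x\in\mathbf x$. Apply the induction hypothesis on $\mathbf x\setminus\{x\}$ to the columns with $x\notin B$, and separately to those with $x\in B$. Each pattern on $\mathbf x\setminus\{x\}$ now occurs once in each group. In the second group the entry in row $x$ is still at our disposal. Make it differ from that of the matching column of the first group. □

Let $M$ be uniformly distributed over the matrices counted by $N_d(n,m)$. Its law is invariant under permutations of the rows and of the columns. Hence the conditional entropy of one entry of an $i\times j$ submatrix, given the other entries of that submatrix, depends only on $i$ and $j$. Denote it by $h(i,j)$. If $M$ is revealed row by row, the position $(i,j)$ comes after the rest of $[i]\times[j]$. The chain rule therefore yields
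$$\log N_d(n,m)=H(M)\leqslant\sum_{i=1}^n\sum_{j=1}^m h(i,j).\tag{4}$$

Put
$$\Lambda=\log(4nm),\qquad \eta=1-\frac{\log(2^t-1)}{t},\qquad \delta=\frac{\eta}{6\Lambda}.$$
Then $0<\eta<1$ and $\delta\leqslant1/12$.

To bound $h$, we pass to a scale at which further conditioning has little effect. This idea is familiar from the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Those arguments make *most* small sets of variables nearly independent. That would not suffice here, because frames may be rare. We shall instead make individual entries nearly independent of *all* the others.

**Lemma 5** *For all $i\leqslant n$ and $j\leqslant m$, we have $ij\,h(i,j)\leqslant 8\Lambda\delta^{-1}z_d(i,j)$.*

**Proof:** Since $z_d$ is monotone, we may replace $(i,j)$ by a pair maximizing $i'j'h(i',j')$ over $i'\leqslant i$, $j'\leqslant j$. Writing $h=h(i,j)$, we thus assume that
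$$i'j'\,h(i',j')\leqslant ij\,h\qquad\text{for all } i'\leqslant i,\ j'\leqslant j.\tag{5}$$
If $\min(i,j)<1/\delta$, then $ijh\leqslant\delta^{-1}\max(i,j)$. If $h\leqslant1/(nm)$, then $ijh\leqslant1$. Lemma 2 settles both cases, so we exclude them.

Let $a=\lceil\delta i\rceil\leqslant2\delta i$ and $b=\lceil\delta j\rceil\leqslant2\delta j$. Let $Q=[a]\times[b]$, and let $Z$ be the collection of entries of $M$ in $([i]\times[j])\setminus Q$. We write $M_S$ for the entries in a set $S$ of positions, and $Q-e$ for $Q\setminus\{e\}$.

*Step 1: given $Z$, an entry of $Q$ depends little on the others.* Let $e\in Q$. By the definition of $h$,
$$H(M_e\mid Z,M_{Q-e})=h.$$
Delete from $[i]\times[j]$ the rows and columns of $Q$ other than those of $e$. What remains has at least $(1-\delta)i$ rows and $(1-\delta)j$ columns, and meets $Q$ only in $e$. By (5),
$$h\leqslant H(M_e\mid Z)\leqslant(1-\delta)^{-2}h\leqslant(1+3\delta)h.$$
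In terms of mutual information,
$$I(M_e;M_{Q-e}\mid Z)\leqslant3\delta h.\tag{6}$$

*Step 2: removing the bias.* Given $Z$, let $\pi_e\leqslant1/2$ be the probability of the less likely value of $M_e$, with ties broken by a fixed rule. Given $Z$ and $M_Q$, mark the positions of $Q$ independently. The position $e$ is marked with probability 1 if $M_e$ takes its less likely value, and with probability $\pi_e/(1-\pi_e)$ otherwise. Let $Y_e$ be the indicator of the mark.

Given $Z$, the entry $M_e$ is determined on $\{Y_e=0\}$ and is a fair bit on $\{Y_e=1\}$. Therefore
$$H(M_e\mid Z,Y_e)=\mathbb E Y_e=2\,\mathbb E\pi_e.\tag{7}$$
By Gibbs' inequality, a bit with mean $u$ has entropy at most $\Lambda u+\log(1+2^{-\Lambda})$. Moreover $\log(1+2^{-\Lambda})\leqslant1/(2nm)\leqslant h/2$. Thus $h\leqslant H(M_e\mid Z)\leqslant\Lambda\,\mathbb E\pi_e+h/2$, that is,
$$\mathbb EY_e\geqslant h/\Lambda.\tag{8}$$

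Let $W$ consist of $Z$ and all the marks. Given $(Z,M_{Q-e})$, the marks in $Q-e$ are independent of $(M_e,Y_e)$. So
$$H(M_e\mid W,M_{Q-e})=H(M_e\mid Z,Y_e)-I(M_e;M_{Q-e}\mid Z,Y_e).$$
Given $(Z,M_e)$, the mark $Y_e$ is independent of $M_{Q-e}$. So
$$I(M_e;M_{Q-e}\mid Z,Y_e)\leqslant I(M_e,Y_e;M_{Q-e}\mid Z)=I(M_e;M_{Q-e}\mid Z).$$
Together with (6) and (7), this gives
$$H(M_e\mid W,M_{Q-e})\geqslant\mathbb EY_e-3\delta h.\tag{9}$$

*Step 3: many positions are loose.* For a value $w$ of $W$ of positive probability, put
$$g_e(w)=H(M_e\mid M_{Q-e},\,W=w).$$
Call $e$ *loose* if $g_e(W)>1-\eta$. The set of loose positions is a function of $W$ alone. We have $0\leqslant g_e(W)\leqslant Y_e$, and $\mathbb E(Y_e-g_e(W))\leqslant3\delta h$ by (9). By Markov's inequality, $e$ is marked but not loose with probability at most $3\delta h/\eta=h/(2\Lambda)$. Hence, by (8),
$$\mathbb P(e\text{ is loose})\geqslant h/(2\Lambda).\tag{10}$$

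*Step 4: the loose positions contain no frame.* Suppose that for some $w$ they contain a frame $T$. By the chain rule, and because conditioning reduces entropy,
$$H(M_T\mid M_{Q\setminus T},\,W=w)\geqslant\sum_{e\in T}g_e(w)>t(1-\eta)=\log(2^t-1).$$
So, given $W=w$ and some value of $M_{Q\setminus T}$, all $2^t$ values of $M_T$ have positive probability. This conditioning fixes every entry of $[i]\times[j]$ outside $T$, and $j>b\geqslant2^{d+1}-1$. By Lemma 4, some matrix in the support of $M$ shatters a set of size $d+1$, a contradiction.

There are thus never more than $z_d(a,b)$ loose positions. Taking expectations and using (10) and (1), we get
$$\delta^2ij\,\frac{h}{2\Lambda}\leqslant z_d(a,b)\leqslant4\delta\,z_d(i,j),$$
which is the claim. □

**Proposition 1** *For all $n,m\geqslant1$,*
$$z_d(n,m)\leqslant\log N_d(n,m)\leqslant 96\,\eta^{-1}z_d(n,m)\log^3(4nm).$$

**Proof:** For the lower bound, change any subset of the ones of an extremal frame-free matrix to zeros. For the upper bound, (4), Lemma 5 and (1) give
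$$\log N_d(n,m)\leqslant\frac{48\Lambda^2}{\eta}\sum_{i,j}\frac{z_d(i,j)}{ij}\leqslant\frac{96\Lambda^2}{\eta}\,z_d(n,m)\sum_{i,j}\Big(\frac1{nj}+\frac1{mi}\Big).$$
The last sum is at most $2+\ln(nm)\leqslant\Lambda$. □

We can now locate the threshold for $V_m$.

**Proposition 2** *Let $1\leqslant m=m_n\leqslant n^d$ and $\rho=z_d(n,m)/m$. Then*
$$\lim_{n\to\infty}\mathbb P(\mathcal F\in V_m)=\begin{cases}0&\text{if }\ \ell\geqslant C\rho\log^3n,\\ 1&\text{if }\ \ell+\log n\leqslant c\rho/\log n.\end{cases}$$

**Proof:** The first case follows from (3) and Proposition 1, since $z_d(n,m)\geqslant n$.

For the second we equalize the column weights. Take an extremal frame-free matrix, with column weights $r_1\geqslant\dots\geqslant r_m$. Since $\sum_{j\leqslant m}1/j\leqslant\log(2m)$, some $j$ satisfies $jr_j\geqslant\rho m/\log(2m)$. Keep the first $j$ columns, and let $s=\lceil m/j\rceil\leqslant2m/j$.

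Color the rows independently and uniformly with $s$ colors, and split every column into its $s$ monochromatic parts. Up to permutations, the result is block-diagonal, and its blocks are submatrices of the original matrix. So it is frame-free. Keep $m$ of its $sj$ columns, chosen in advance. Each has a binomial weight with mean at least
$$\mu=\frac{\rho}{2\log(2m)}.$$
If $c$ is small enough, then $\mu\geqslant8(\ell+\log(2nm))$. By Chernoff's bound, some weight is below $\mu/2$ with probability at most $me^{-\mu/8}<1$. So Lemma 3 applies for a suitable coloring. □

**Corollary 1** *Fix $\beta,\varepsilon\in(0,1)$ and let $\ell=n^{\beta+o(1)}$. If $z_d(n,\lfloor n^{1-\beta}\rfloor)\geqslant n^{1+2\varepsilon}$ for large $n$, then $\mathrm{ex}_d(\mathcal F)\geqslant n^{1-\beta+\varepsilon}$ w.h.p.*

Indeed, for $m=\lceil n^{1-\beta+\varepsilon}\rceil$, monotonicity gives $\rho\geqslant n^{\beta+\varepsilon}/2$.

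## 4 Asymptotics for dense and sparse classes

In the dense range, the count of Fox et al. (2024) is already accurate enough. The construction in part (i) below is taken from the induced matchings with which Balogh et al. (2017) count the classes attaining Lemma 1.

**Proposition 3** *The following hold w.h.p.*

*(i) If $np\to\infty$, then $\mathrm{ex}_d(\mathcal F)=(1+o(1))\binom nd$.*

*(ii) If $\ell\leqslant a\log n$ for a fixed positive integer $a$, then $\mathrm{ex}_d(\mathcal F)\geqslant c_an^d$, where $c_a>0$ depends on $a$ and $d$.*

*(iii) If $\log n\leqslant\ell\leqslant\sqrt n/2$, then*
$$c\,(n/\ell)^d\leqslant\mathrm{ex}_d(\mathcal F)\leqslant C\,(n\log n/\ell)^d.$$
*The upper bound holds for all $\log n\leqslant\ell\leqslant n$.*

**Proof:** (i) The upper bound is Lemma 1. Fix $Y\subset[n]$ of size $\lceil\sqrt{n/p}\,\rceil$, so that $|Y|=o(n)$ and $p|Y|\to\infty$. For each $d$-subset $A$ of $[n]\setminus Y$, select one member of $\mathcal F$ of the form $A\cup\{y\}$ with $y\in Y$, if there is one. By (2) and Markov's inequality, we select $(1-o(1))\binom nd$ sets *w.h.p.* A shattered set of size $d+1$ would itself be a selected set $A\cup\{y\}$. But no other selected set contains $A$, so the trace $A$ is missing.

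(ii) Let $r=d+a+1$. Call a family of $r$-sets a *packing* if any two share fewer than $d$ points. A packing is frame-free, since the columns $j_{\mathbf x}$ and $j_B$ of a frame share $d$ rows when $|B|=d$.

If $c_a$ is small, every packing of size at most $c_an^d$ can be extended by at least
$$\binom nr-c_an^d\binom rd n^{r-d}\geqslant\frac12\binom nr$$
different sets. By (2), $\mathcal F$ misses all of them with probability $\exp(-\Omega(n^{d+1}))$. There are only $\exp(O(n^d\log n))$ such packings. So *w.h.p.* each can be extended by a member of $\mathcal F$, and a greedy choice gives the claim.

(iii) By Theorem 3.2 of Fox et al. (2024), for $n,m\geqslant2$ there are at most $2^{Cnm^{1-1/d}\log m}$ classes with $m$ members and VC-dimension at most $d$. Take $m=\lceil(Kn\log n/\ell)^d\rceil$ with $K$ a large constant. The number of classes is then at most $2^{\ell m/2}$, and (2) gives the upper bound.

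For the lower bound let $r=\lceil\ell+\log(2n^{d+1})\rceil=O(\ell)$, and take a prime $q$ between $n/(2r)$ and $n/r$. For large $n$ we have $q\geqslant r$. Consider the graphs of the $q^d$ polynomials of degree less than $d$ over $\mathbb F_q$, restricted to $r$ fixed arguments. They are $r$-subsets of a set of size $rq\leqslant n$, and they form a packing. Lemma 3 applies. □

For sparse classes we need a bound on $z_d$ when there are few columns. It is an unbalanced form of the theorem of Füredi (1991) and Alon et al. (2003), and we include the short proof.

**Lemma 6** *We have $z_d(n,m)\leqslant C\,(n+mn^{1-2^{-d}})$.*

**Proof:** Let $D=2^d$ and $u=2^{d+1}-1$. In a frame-free matrix, call a set of $D$ columns *poor* if at most $d$ rows have ones in all of them. Any $u$ columns include a poor set. Otherwise we could label them by the nonempty subsets of $[d+1]$ and choose the $d+1$ rows of a frame greedily.

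By double counting, the support of a row of weight $w\geqslant u$ contains at least $\binom wD/\binom uD$ poor sets. So the row weights $w_x$ satisfy
$$\sum_{x:\,w_x\geqslant u}\binom{w_x}{D}\leqslant d\binom uD\binom mD.$$
Hölder's inequality gives $\sum_xw_x\leqslant un+Cmn^{1-1/D}$. □

**Remark 1** *At least one logarithm is needed in Proposition 1. For $m=\lfloor n^{2^{-d}}\rfloor$, Lemma 6 gives $z_d(n,m)=O(n)$. On the other hand, the matrices with a single one in each row give $\log N_d(n,m)\geqslant n\log m$.*

**Proposition 4** *Let $\ell=n^{\beta+o(1)}$ with $0<\beta<1$ fixed, and put $\lambda=(n/\ell)\log(n/\ell)$. Then w.h.p.*
$$\mathrm{ex}_d(\mathcal F)\geqslant(2^d-1-o(1))\,\lambda.$$
*If $\beta>1-2^{-d}$, then also $\mathrm{ex}_d(\mathcal F)\leqslant C(n/\ell)\log^3n$ w.h.p.*

**Proof:** For the upper bound take $m=\lceil K(n/\ell)\log^3n\rceil$. Lemma 6 gives $\rho\leqslant C(n/m+n^{1-2^{-d}})$, so Proposition 2 applies when $K$ is a large constant.

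For the lower bound fix $\varepsilon\in(0,1)$, and let $r=\lceil(1+\varepsilon)\ell/\log(n/\ell)\rceil$. For large $n$ we have $r\leqslant\varepsilon\ell$. Hence every set $Y\subset[n]$ with $|Y|\geqslant\varepsilon n$ has at least $(\varepsilon n/r)^r\geqslant2^{(1+\varepsilon)\ell}$ subsets of size $r$. Divide them into $n$ nearly equal groups. By (2), the probability that $\mathcal F$ misses some group of some $Y$ is at most $n2^n\exp(-2^{\varepsilon\ell}/(2n))$, which tends to 0. So *w.h.p.* every such $Y$ contains $n$ members of $\mathcal F$ of size $r$.

Now select distinct members of size $r$ one at a time, using only points covered fewer than $2^d-1$ times so far. At most $2^dn/r<n$ sets are ever selected, so we can continue while $\varepsilon n$ such points remain. We end with at least $(2^d-1)(1-\varepsilon)n/r$ sets. They shatter no set of size $d+1$, since each point of such a set would lie in $2^d$ of them. As $n/r\sim\lambda/(1+\varepsilon)$ and $\varepsilon$ is arbitrary, the bound follows. □

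**Remark 2** *The condition $1-\beta>2^{-d}$ is nearly sufficient for the upper bound to fail. Suppose that*
$$1-\beta>\frac{d}{(d-1)2^d+1},$$
*and let $m=\lfloor n^{1-\beta}\rfloor$. Fill an $n\times m$ matrix with independent ones of probability $\sigma=n^{3\varepsilon}/m$. The expected number of ones is $n^{1+3\varepsilon}$. The expected number of filled frames is at most $n^{d+1}m^{2^{d+1}-1}\sigma^t$, which is $o(n)$ for small $\varepsilon$. Deleting a one from each and applying Corollary 1, we get $\mathrm{ex}_d(\mathcal F)\geqslant n^{1-\beta+\varepsilon}$ w.h.p.*

## 5 Asymptotics for VC-dimension two

For $d=2$, a frame consists of a hexagon, a column joined to its three rows, and three pendant columns. We use the fact that a hexagon-free bipartite graph with parts of sizes $a$ and $b$ has $O((ab)^{2/3}+a+b)$ edges (see Füredi et al. (2006)).

**Lemma 7** *If $m\leqslant n$, then $z_2(n,m)\leqslant C\,(n+(nm)^{3/4})$.*

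**Proof:** In a frame-free matrix, set to zero all rows of weight at most 6. This removes at most $6n$ ones. Let $E$ be the number of remaining ones, and let $w_x$ and $r_j$ be the row and column weights.

Fix a column $j$. Consider the bipartite graph formed by the ones between its $r_j$ rows and the other columns. A hexagon in this graph would extend to a frame, because rows of weight at least 7 allow the pendant columns to be chosen greedily. Hence
$$\sum_{x\text{ in column }j}(w_x-1)\leqslant C\big((r_jm)^{2/3}+r_j+m\big).$$
Sum over $j$, and use $\sum_xw_x^2\geqslant E^2/n$ and $\sum_jr_j^{2/3}\leqslant m^{1/3}E^{2/3}$. This gives
$$E^2/n\leqslant C\,(mE^{2/3}+E+m^2).$$
So $E\leqslant C((nm)^{3/4}+n+m\sqrt n)$, and $m\sqrt n\leqslant(nm)^{3/4}$ because $m\leqslant n$. □

Two constructions complement this bound. In the first, the hexagon-free graphs that appear are of the kind given by Wenger (1991), and the geometry is related to the Veronesean construction of Yoshiara (1997). The second uses the spheres of Behrend (1946), in the manner of Alon and Shapira (2006).

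**Lemma 8** *(i) For every odd prime $q$ there is a frame-free $q^5\times q^3$ matrix with all column weights equal to $q^3$.*

*(ii) For every $\gamma>1/3$ there is $\varepsilon>0$ such that $z_2(n,\lfloor n^\gamma\rfloor)\geqslant n^{1+2\varepsilon}$ for large $n$.*

**Proof:** (i) The rows are the polynomials $P$ of degree at most 4 over $\mathbb F_q$. The columns are the triples $(s,u,v)\in\mathbb F_q^3$, and we call $s$ the *abscissa*. Put a one where $P(s)=u$ and $P'(s)=v$. Each column has weight $q^3$.

Suppose that a frame on the rows $P_1,P_2,P_3$ is filled with ones. Let $s_0$ be the abscissa of the column assigned to all three rows, and $s_i$ that of the column assigned to the two rows other than $P_i$. Any two of these four columns share a row, and a row has a single one at each abscissa. So $s_0,s_1,s_2,s_3$ are distinct. It follows that
$$P_1-P_2=\alpha_3(X-s_0)^2(X-s_3)^2\quad\text{with }\alpha_3\neq0,$$
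and similarly for $P_2-P_3$ and $P_3-P_1$. Adding the three identities gives $\sum_{i=1}^3\alpha_i(X-s_i)^2=0$. Since $q$ is odd, the Vandermonde determinant shows that these three squares are linearly independent, a contradiction.

(ii) Choose an integer $D$, and then $\varepsilon\in(0,1)$, such that
$$\frac D{3D-2}+2\varepsilon(2D+1)<\gamma.$$
Let $K=\lceil n^{2\varepsilon}\rceil$ and $L=\lceil(Dn)^{1/(3D-2)}\rceil$. Some Euclidean sphere contains a set $S$ of at least $L^{D-2}/D$ points of $[L]^D$. Hence there are at least $n$ polynomials
$$P=\mathbf aX^2+\mathbf bX+\mathbf c,\qquad\mathbf a\in S,\quad\mathbf b,\mathbf c\in[L]^D.$$
Take $n$ of them as rows. The columns are the pairs $(s,\mathbf u)\in[K]\times[3K^2L]^D$, with a one where $P(s)=\mathbf u$. The matrix has $nK$ ones, and at most $n^\gamma$ columns for large $n$.

A filled frame gives four distinct abscissae as before. Now
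$$P_1-P_2=(\mathbf a_1-\mathbf a_2)(X-s_0)(X-s_3),$$
and similarly for the other two differences. In particular the $\mathbf a_i$ are distinct. Add the three identities, divide by $X-s_0$ and set $X=s_1$. We obtain
$$(s_1-s_3)(\mathbf a_1-\mathbf a_2)+(s_1-s_2)(\mathbf a_3-\mathbf a_1)=0.$$
So three distinct points of a sphere are collinear, which is impossible. □

**Remark 3** *For $m=\lceil n^{3/5}\rceil$, Proposition 1 and Lemmas 7 and 8 give $\log N_2(n,m)=n^{6/5+o(1)}$. The bound of Fox et al. (2024) gives $n^{13/10+o(1)}$.*

The next result shows that neither the dense law nor the sparse law extends into the interval $1/2<\beta<2/3$. Note that $3-4\beta<2-2\beta$ there.

**Proposition 5** *The following hold w.h.p.*

*(i) If $\sqrt n\log^4n\leqslant\ell\leqslant n^{2/3}$, then $\mathrm{ex}_2(\mathcal F)\leqslant Cn^3\ell^{-4}\log^{12}n$.*

*(ii) If $\ell\leqslant n^{3/5}/10$, then $\mathrm{ex}_2(\mathcal F)\geqslant n^{3/5}/8$. Thus (i) is sharp, up to logarithms, at $\ell=n^{3/5}/10$.*

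*(iii) If $\ell=n^{\beta+o(1)}$ with $0<\beta<2/3$, then $\mathrm{ex}_2(\mathcal F)\geqslant n^{1-\beta+\varepsilon}$ for some $\varepsilon=\varepsilon(\beta)>0$.*

**Proof:** (i) Let $m=\lceil Kn^3\ell^{-4}\log^{12}n\rceil$ with $K\geqslant1$ constant. Then $m\leqslant n$ for large $n$. By Lemma 7 and the inequality $\ell^3\leqslant n^2$,
$$\rho\leqslant C\,(n/m+n^{3/4}m^{-1/4})\leqslant2CK^{-1/4}\,\ell/\log^3n.$$
Proposition 2 applies when $K$ is large.

(ii) Take a prime $q$ between $n^{1/5}/2$ and $n^{1/5}$. Pad the matrix of Lemma 8(i) with zero rows. Its number of columns and its column weights equal $q^3\geqslant n^{3/5}/8$, so Lemma 3 applies.

(iii) Combine Lemma 8(ii), for $\gamma=1-\beta$, with Corollary 1. □

Beyond $\beta=2/3$, the greedy construction of Proposition 4 is asymptotically optimal.

**Proposition 6** *If $\ell=n^{\beta+o(1)}$ with $2/3<\beta<1$, then w.h.p.*
$$\mathrm{ex}_2(\mathcal F)=(3+o(1))\,\frac n\ell\,\log\frac n\ell.$$

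**Proof:** The lower bound is in Proposition 4. Fix $\varepsilon>0$ and let $m=\lceil(3+\varepsilon)\lambda\rceil$, with $\lambda=(n/\ell)\log(n/\ell)$. Then $m=n^{1-\beta+o(1)}$ and $\log m\sim\log(n/\ell)$.

Keevash et al. (2019, Theorem 1.2) proved that a family of subsets of $[m]$ has $O(m^3)$ members if no three of them have all eight regions of their Venn diagram nonempty. So a matrix counted by $N_2(n,m)$ has at most $R=\lceil Cm^3\rceil$ distinct rows, where we take $C\geqslant1$. It can be described by a list of $R$ of its rows that includes all the distinct ones, together with a map from $[n]$ to this list. Hence
$$N_2(n,m)\leqslant N_2(R,m)\,R^n.$$
By Proposition 1 and Lemma 7, $\log N_2(R,m)=O(m^3\log^3m)$. This is $o(n)$ because $\beta>2/3$. Therefore
$$\log N_2(n,m)\leqslant(3+o(1))\,n\log m=(3+o(1))\,\ell\lambda.$$
Since $\ell m\geqslant(3+\varepsilon)\ell\lambda$, the bound (3) tends to 0. □
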